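# The Computational Price of Tree-Guided Logic Aggregation with Diagnosis Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare diagnosis codes in electronic health records (EHR) are often merged along a disease hierarchy, either by summation or by the logic operation "or". Exhaustive search over aggregation patterns predicts well but is intractable. We ask how much accuracy must be lost in order to return an aggregated model in polynomial time, and whether the loss depends on the operation. We answer the question for records that accumulate over $d$ visits, with at most one new code per visit and no other restriction on prevalence or comorbidity. For models with at least $\sqrt d$ features, the squared prediction error is inflated by a factor of $d$ for selection without aggregation, $d^{3/2}$ for "or", and $d^2$ for summation. We construct estimators attaining these factors up to a logarithm, and show that none of the exponents can be lowered unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For sums capped at $c$, which interpolate between the two operations, the factor is $d^{3/2}c^{1/2}$. The results extend to studies with one outcome per patient, observed at a random index visit.

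## 1 Introduction

Regression with EHR data typically involves thousands of diagnosis codes, most of which occur in very few patients. The codes are the leaves of a known tree. It is therefore natural to replace all the codes in a category by one denser feature, and to let the data choose the categories.

Yan and Bien (2021) aggregate by summation. Chen, Aseltine, Wang and Chen (2022) argue that "or" is the appropriate operation for binary codes, and propose tree-guided feature selection and logic aggregation (TSLA). Both replace the combinatorial search by a convex program, and both prove prediction bounds of order $n^{-1/2}$ that grow with the size of the coefficients. The TSLA bound also has a factor $\sqrt{2^k-1}$ for a $k$-ary tree. Faster rates for related aggregation methods have been obtained under restricted eigenvalue or compatibility conditions (Jalali et al., 2019; Corillon et al., 2026). Such conditions are delicate here: if no patient has two codes in a category, its "or" feature is exactly the sum of its children's features.

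For ordinary sparse regression, computation is known to have a statistical cost. Zhang et al. (2014) showed that polynomial-time estimators with sparse output must pay for a small restricted eigenvalue. Related barriers are due to Natarajan (1995), Foster et al. (2015) and Lin et al. (2026). These results concern unstructured sparsity. To our knowledge, it has not been asked whether the aggregation operation itself affects the cost.

We study this question using the fact that an EHR feature vector is the current state of a growing history. Suppose that the tree has $p$ nodes, the true model has $s$ aggregated features, and the noise level is $\sigma$. Exhaustive search has total squared error of order at most $\sigma^2s\log p$. Call the extra factor incurred by the best polynomial-time estimator that returns $O(s)$ aggregated features the *price*. For histories of $d$ visits and $s\ge\sqrt d$, we obtain the following worst-case prices, with matching upper and lower exponents.

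| Operation | Price |
|---|---|
| Selection only | $d$ |
| Logic "or" | $d^{3/2}$ |
| Sum capped at $c$ | $d^{3/2}c^{1/2}$ |
| Sum | $d^2$ |

Thus "or", although nonlinear, is strictly cheaper than summation. The upper bounds involve no eigenvalue, prevalence or branching factor.

Several of our tools are borrowed. Tree pruning by dynamic programming is classical (Breiman et al., 1984; Donoho, 1997). Relaxation followed by randomized rounding was used for sparse regression by Pilanci et al. (2015). Our objective combines the loss of an average with an average of losses, as in $Q$-aggregation (Dai et al., 2012), and our penalty uses sets of Dantzig-selector type (Candès and Tao, 2007). The lower bound follows Zhang et al. (2014) in using many copies of an exact cover problem, and it hides paths in trees as in Arias-Castro et al. (2008). The new ingredients are the penalty and the hard design that together yield the exponent $3/2$.

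Section 2 sets up the framework and constructs the estimators. Section 3 describes the guarantees, and Section 4 discusses their scope. Formal statements and complete proofs are in the Supplement.

## 2 Logic Aggregation Framework with Diagnosis Histories

Let $T$ be a tree with $p\ge2$ nodes and depth $h$, whose leaves are the codes. Write $I(T)$ for its internal nodes. For a node $u$, let $A(u)$, $D(u)$ and $L(u)$ be its proper ancestors, its proper descendants and the leaves of its subtree.

Each of $n$ patients has $d$ visits. The record of patient $i$ at visit $t$ is a set of codes $X_{it}$. We assume that the design is *sequential*:
$$\varnothing=X_{i0}\subseteq X_{i1}\subseteq\cdots\subseteq X_{id},\qquad |X_{it}\setminus X_{i,t-1}|\le1 .$$
The histories are otherwise arbitrary and fixed. For an integer cap $1\le c\le d$, the feature $z_u\in\mathbb R^{nd}$ is
$$z_u(i,t)=\min\{c,\ |X_{it}\cap L(u)|\}.$$
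The choice $c=1$ gives "or", and $c=d$ gives summation.

A *pattern* is a set $B$ of nodes, none of which is an ancestor of another. The aggregated models with at most $s$ terms form the class
$$\mathcal M_s=\Big\{\sum_{u\in B}\beta_uz_u:\ B\text{ a pattern},\ |B|\le s,\ \beta_u\in\mathbb R\Big\}.$$
By *selection* we mean the variant in which $c=1$ and patterns contain only leaves.

We observe $y=\theta+\varepsilon\in\mathbb R^{nd}$, where $\varepsilon$ is centered Gaussian with covariance at most $\sigma^2I$ and $\sigma$ is known. As in the theory of Chen et al. (2022), there is no intercept. For a failure probability $\delta\in(0,1/2]$, put
$$\tau=16\sigma^2\log(8p/\delta),\qquad \kappa_0=d^{3/2}c^{1/2},\qquad H=\min\{h,\ 1+\log(8p)\},\qquad\kappa=H\kappa_0 .$$

### 2.1 Tree-Guided Differencing

Let $\nabla$ take first differences within each patient, starting from zero, and let $S=\nabla^{-1}$ take cumulative sums. Then $\|\nabla\|\le2$. By the Cauchy–Schwarz inequality,
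$$\|Sv\|^2\le dj\|v\|^2\quad\text{if $v$ has at most $j$ nonzero entries per patient.}\tag{1}$$
In particular, $\|S\|\le d$.

The vector $a_u=\nabla z_u$ is binary, with at most $c$ ones per patient. A new code lies under at most one node of a pattern. Hence *the differenced features of every pattern have disjoint supports*, however strongly the original features are correlated.

Let $g_u$ be the orthogonal projection of $\nabla y$ on the span of $a_u$, and let $g_B=\sum_{u\in B}g_u$. Then $Sg_B\in\mathcal M_{|B|}$ and
$$R(B):=\|\nabla y-g_B\|^2=\|\nabla y\|^2-\sum_{u\in B}\|g_u\|^2 .\tag{2}$$
The *pruning estimator* is $Sg_B$, where $B$ minimizes (2) subject to $|B|\le s$.

### 2.2 Tree-Guided Relaxation

Pruning ignores the accumulation of small errors along a history. To control this, we relax patterns to the polytope
$$\mathcal Q=\Big\{q\in[0,1]^p:\ \sum_uq_u\le s,\quad r_u:=1-q_u-\sum_{v\in A(u)}q_v\ge0\ \text{ for all }u\Big\}.$$
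To *round* $q$, toss independent coins $\chi_u\sim\mathrm{Bernoulli}(\pi_u)$, where $\pi_u=q_u/(q_u+r_u)$ and $0/0=0$. Call $u$ *reached* if $\chi_v=0$ for all $v\in A(u)$. Let $B$ consist of the reached nodes with $\chi_u=1$.

By induction on depth, $u$ is reached with probability $q_u+r_u$ and selected with probability $q_u$. Thus $B$ is a pattern and $\mathbb E g_B=g_q:=\sum_uq_ug_u$. Given that $u$ is reached but not selected, the mean contribution of its descendants is
$$\bar g_u=r_u^{-1}\sum_{w\in D(u)}q_wg_w,$$
which we set to zero if $r_u=0$.

### 2.3 Tree-Guided Regularization

Call a visit *masked at $u$* if it adds a code from $L(u)$ when $z_u$ already equals $c$. At such visits an aggregated category does not respond, while its subcategories may. Let $\Pi_u$ be the coordinate projection onto these visits, so that $\Pi_ua_u=0$. Define the symmetric convex set
$$K_u=\big\{v:\ |\langle S\Pi_ua_w,\ S\Pi_uv\rangle|\le\kappa_0\sqrt\tau\,\|\Pi_ua_w\|\ \text{ for all }w\in D(u)\big\}.$$
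This set is large enough to contain the noise with high probability. Our penalty asks that both options at $u$, aggregating and splitting, leave a residual close to it:
$$\Omega(q)=\sum_{u\in I(T)}\Big\{q_u\operatorname{dist}^2(\nabla y,K_u)+r_u\operatorname{dist}^2(\nabla y-\bar g_u,K_u)\Big\}.$$
The *rounding estimator* is obtained by rounding a solution of
$$\min_{q\in\mathcal Q}\ F(q),\qquad F(q)=\|y-Sg_q\|^2-\kappa\sum_uq_u\|g_u\|^2+d^2\,\Omega(q).\tag{3}$$

## 3 Polynomial-Time Computation and Theoretical Guarantee

The pruning estimator is computed exactly by dynamic programming, and (3) is a convex problem. Neither requires interaction terms. Details are in Section A of the Supplement.

Suppose that $\theta\in\mathcal M_s$, and define
$$\psi=dc\,\min\big\{s,\sqrt{d/c}\big\}.\tag{4}$$
Use pruning when $s\le\sqrt{d/c}$ and rounding otherwise. By Theorems B.1 and B.2, the resulting $\hat f\in\mathcal M_{2s}$ satisfies, with probability at least $1-\delta$,
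$$\frac1{nd}\|\hat f-\theta\|^2\lesssim H\psi\,\frac{\sigma^2s\log(p/\delta)}{nd}.$$
Here and below, $\lesssim$ hides a universal constant. The factor $H$ is at most the depth of the tree, which is five in the application of Chen et al. (2022).

Theorem B.3 shows that $\psi$ cannot be reduced by any fixed power of $d$, whatever polynomial relation holds between $c$, $s$ and $d$. This remains true for trees of depth three, and for estimators allowed any constant multiple of $s$ terms. Corollary B.4 transfers both bounds to the case of one outcome per patient.

The exponent $3/2$ has an informal explanation. Wrongly merging $m$ "or" features can omit $m$ jumps of size $\sigma$ from one history. The resulting loss is $dm^2\sigma^2$, or $dm\sigma^2$ per feature. The total increment within a category can be measured with noise of order $\sigma\sqrt d$, so only $m\lesssim\sqrt d$ jumps can go unnoticed. Under summation, a single feature can already carry a total increment of $\sigma\sqrt d$.

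## 4 Discussion

We have determined the polynomial-time price of tree-guided aggregation on sequential designs, and found that it separates selection, "or" and summation.

The lower bound is a price of interpretability, since it applies to estimators that return an aggregated model. It covers refitting on $O(s)$ features chosen by TSLA, but not unrestricted predictors with nested or interaction terms. It identifies exponents as $d$ grows, and leaves logarithms and constants open.

Some restriction on the histories is necessary. If one visit may add arbitrarily many codes, the problem contains sparse regression with an arbitrary binary design, to which the classical hardness results apply. Visits with a few simultaneous codes, and binary or survival outcomes, remain to be studied. We have not evaluated the estimators on data.

---

# Supplement

## A Computation

For pruning, compute for each $u$ and $j\le s$ the largest value of $\sum_{w\in B}\|g_w\|^2$ over patterns of at most $j$ nodes in the subtree of $u$. An optimal pattern either is $\{u\}$ or divides the budget among the children. Merging children one at a time takes $O(ps^2)$ operations in total.

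In (3), the term $r_u\operatorname{dist}^2(\nabla y-\bar g_u,K_u)$ is the perspective of a convex function, composed with an affine function of $q$. It is continuous on $\mathcal Q$ because $\bar g_u$ is bounded. Hence $F$ is convex and continuous, and it can be evaluated by convex quadratic programming. The ellipsoid method minimizes it to additive accuracy $\tau$ in polynomial time (Grötschel et al., 1988).

**Algorithm 1 (rounding estimator).**

1. Find $q\in\mathcal Q$ with $F(q)\le\min_{\mathcal Q}F+\tau$.
2. Round $q$ independently $\lceil4\log(2/\delta)\rceil$ times.
3. Among the draws with $|B|\le2s$, take one minimizing $\|S(g_B-g_q)\|$ and return $Sg_B$. Return zero if there is no such draw.

For selection, set $q_u=0$ on $I(T)$ and use $\kappa=d$.

## B Theory

### B.1 Theoretical Results

Let $f^*$ be a closest point to $\theta$ in $\mathcal M_s$, with pattern $B^*$, and write $\eta=\theta-f^*$.

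**Theorem B.1.** *On every sequential design, with probability at least $1-\delta$, the pruning estimator $\hat f\in\mathcal M_s$ satisfies*
$$\|\hat f-\theta\|^2\lesssim d\min\{d,cs\}\,(s\tau+\|\eta\|^2).$$

**Theorem B.2.** *On every sequential design, with probability at least $1-\delta$, the rounding estimator $\hat f\in\mathcal M_{2s}$ satisfies*
$$\|\hat f-\theta\|^2\lesssim\kappa s\tau+hd^2\|\eta\|^2,$$
*where $\kappa=Hd^{3/2}c^{1/2}$. For selection, the bound holds with $\kappa=d$.*

For the lower bound, an algorithm reads $y$ rounded to polynomially many bits, as in Zhang et al. (2014). It outputs a pattern and its coefficients.

**Theorem B.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix rational constants $\gamma\in[0,1]$, $\gamma'>0$, $\epsilon_0>0$ and $C\ge1$. Let $c=\lfloor d^\gamma\rfloor$ and $s=\lfloor d^{\gamma'}\rfloor$, and let $\psi$ be given by (4). No randomized polynomial-time algorithm has the following guarantee: for every $d$, every sequential design with $h\le3$ and every $\theta\in\mathcal M_s$, given $y\sim N(\theta,I)$, it returns with probability at least $2/3$ a model $\hat f\in\mathcal M_{Cs}$ with*
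$$\|\hat f-\theta\|^2\le Cd^{-\epsilon_0}\psi\,s\log^C(np).\tag{5}$$
*For selection, the same holds with $\psi=d$.*

In the next result the histories are known, but patient $i$ contributes only the outcome at an index visit $t_i$.

**Corollary B.4.** *Let $\theta=\sum_{u\in B^*}\beta_u^*z_u\in\mathcal M_s$. Suppose the $t_i$ are uniform on $\{1,\ldots,d\}$ and the errors are $N(0,\sigma^2)$, all independent. A polynomial-time estimator $\hat f\in\mathcal M_{2s}$ satisfies, with probability at least $1-2\delta$,*
$$\frac1{nd}\|\hat f-\theta\|^2\lesssim\big(\kappa\sigma^2s+h^2cd^3\|\beta^*\|^2\big)\frac{\log(p/\delta)}n .$$
*In the setting of Theorem B.3, no polynomial-time estimator with values in $\mathcal M_{Cs}$ guarantees, with probability $3/4$, that the left side is at most*
$$C\big(d^{-\epsilon_0}\psi\sigma^2s+d^C\|\beta^*\|^2\big)\log^C(np)/n .$$

### B.2 Proofs of Theoretical Results

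#### B.2.1 Preliminary Bounds

For a set $U$ of nodes, let $P^z_U$ and $P^a_U$ be the orthogonal projections onto the spans of $\{z_u\}_{u\in U}$ and $\{a_u\}_{u\in U}$. Put
$$P=P^a_{B^*},\qquad g^*=g_{B^*}=P\nabla y,\qquad\xi=(I-P)\nabla\varepsilon,\qquad\zeta=(I-P)\nabla\eta .$$
Then $\nabla y-g^*=\xi+\zeta$ and $\|\zeta\|\le2\|\eta\|$.

**Lemma B.5.** *With probability at least $1-\delta/2$:*

1. *$\|P^z_U\varepsilon\|^2\le|U|\tau$ and $\|P^a_U\xi\|^2\le|U|\tau$ for every $U$;*
2. *$\xi\in K_u$ for every $u\in I(T)$;*
3. *$\|SP\nabla\varepsilon\|^2\le dcs\tau$.*

*Proof.* Let $\ell=\log(8p/\delta)>2$. A centered Gaussian vector with covariance $\Gamma$ has squared norm above $2\operatorname{tr}\Gamma+3\|\Gamma\|t$ with probability at most $e^{-t}$ (Hsu et al., 2012). The covariances of $\varepsilon$, $\nabla\varepsilon$ and $\xi$ are at most $4\sigma^2I$.

For item 1, take $t=|U|\ell$. The total failure probability is at most $2\sum_{j\ge1}p^je^{-j\ell}\le2\delta/7$.

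For item 2, (1) shows that $\langle S\Pi_ua_w,S\Pi_u\xi\rangle$ has standard deviation at most
$$2\sigma d\,\|S\Pi_ua_w\|\le2\sigma\kappa_0\|\Pi_ua_w\|.$$
A union bound over pairs $(u,w)$ gives failure probability at most $2p^2e^{-2\ell}\le\delta/32$.

For item 3, the nonzero $a_u$ with $u\in B^*$ are orthogonal, so (1) gives $\|SP\|_F^2\le dcs$. The covariance of $SP\nabla\varepsilon$ therefore has trace at most $4\sigma^2dcs$. Taking $t=\ell$ gives failure probability at most $\delta/8$. The three probabilities sum to less than $\delta/2$. ∎

We work on this event in the next two proofs. For a pattern $B$, let $\Delta_B=g_B-g^*$. This vector lies in the range of $P^a_{B\cup B^*}$, so
$$\begin{aligned}R(B)-R(B^*)&=\|\Delta_B\|^2-2\langle\xi+\zeta,\Delta_B\rangle\\&\ge\tfrac12\|\Delta_B\|^2-4(|B|+s)\tau-16\|\eta\|^2 .\end{aligned}\tag{6}$$
Also, $Sg^*-\theta=SP\nabla\varepsilon+SP\nabla\eta-\eta$, and $P\nabla\eta$ has at most $\min\{d,cs\}$ nonzero entries per patient. Hence
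$$\|Sg^*-\theta\|^2\le3dcs\tau+15d\min\{d,cs\}\|\eta\|^2 .\tag{7}$$

#### B.2.2 Proof of Theorem B.1

The chosen pattern has $R(B)\le R(B^*)$, so (6) gives $\|\Delta_B\|^2\le16s\tau+32\|\eta\|^2$. The vector $\Delta_B$ has at most $\min\{d,2cs\}$ nonzero entries per patient. Apply (1) to $S\Delta_B$ and combine the result with (7). ∎

#### B.2.3 Proof of Theorem B.2

Let $q$ be the point found by Algorithm 1, and let $B$ be one rounding of it. Expectations in this proof are over the coins only. Write $V=\mathbb E\|\Delta_B\|^2$. We use $\mathbb E|B|\le s$ and $dc\le\kappa\le hd^2$.

*Step 1: the fractional solution.* Let $q^*\in\mathcal Q$ be the indicator of $B^*$. An internal node contributes to $\Omega(q^*)$ only if $q_u^*=1$ or $r_u^*=1$. In the first case $\Pi_ug^*=0$. In the second case $\Pi_ug^*=\Pi_u\bar g_u$, with $\bar g_u$ evaluated at $q^*$.

In either case, the vector whose distance to $K_u$ is measured has projection $\Pi_u(\xi+\zeta)$. Membership in $K_u$ depends only on this projection, and $\xi\in K_u$. The distance is therefore at most $\|\Pi_u\zeta\|$. Each visit is masked at no more than $h$ nodes, so
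$$\Omega(q^*)\le h\|\zeta\|^2\le4h\|\eta\|^2 .$$
Expanding $F(q)\le F(q^*)+\tau$ and using (2), we get
$$\begin{aligned}&\|Sg_q-\theta\|^2+\kappa\,\mathbb E\{R(B)-R(B^*)\}+d^2\Omega(q)\\&\qquad\le\|Sg^*-\theta\|^2+2\,\mathbb E\langle\varepsilon,S\Delta_B\rangle+4hd^2\|\eta\|^2+\tau .\end{aligned}$$
Since $S\Delta_B$ lies in the range of $P^z_{B\cup B^*}$ and $d\le\kappa$,
$$2\langle\varepsilon,S\Delta_B\rangle\le2d\sqrt{(|B|+s)\tau}\,\|\Delta_B\|\le\tfrac\kappa4\|\Delta_B\|^2+4\kappa(|B|+s)\tau .$$
Together with (6) and (7), this yields
$$\|Sg_q-\theta\|^2+\kappa V+d^2\Omega(q)\lesssim\kappa s\tau+hd^2\|\eta\|^2 .\tag{8}$$

*Step 2: decomposition of the rounding error.* Let $G_u$ be the sum of the $g_w$ selected when rounding is started at the children of $u$. Then $\mathbb EG_u=\bar g_u$. Started at $u$ itself, rounding contributes $\chi_ug_u+(1-\chi_u)G_u$, whose deviation from its mean is
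$$(\chi_u-\pi_u)(g_u-\bar g_u)+(1-\chi_u)(G_u-\bar g_u).$$
Iterating down the tree gives
$$g_B-g_q=\sum_u1\{u\text{ reached}\}\,(\chi_u-\pi_u)\,(g_u-\bar g_u).\tag{9}$$
The scalar coefficients in (9) are centered. They are also uncorrelated: for two distinct nodes, the coin of a deepest one is independent of all the other factors. Their variances are
$$\omega_u=\pi_ur_u\le\min\{q_u,r_u\}.$$
Put $v_u=\omega_u\|g_u-\bar g_u\|^2$. Identity (9), and the same identity below $u$, give
$$\sum_uv_u=\mathbb E\|g_B-g_q\|^2\le V,\qquad r_u\,\mathbb E\|G_u-\bar g_u\|^2=\sum_{w\in D(u)}v_w .\tag{10}$$

Let $U_0$ be the set of nodes reached with probability at least $1/(8p)$. We claim that
$$\sum_{u\in A(w)\cap U_0}\pi_u\le H\quad\text{for every }w.\tag{11}$$
The sum has at most $h$ terms, indexed by an initial segment of a path from the root. The product of $1-\pi_u$ over all but the last of these nodes is at least $1/(8p)$. The sum is therefore also at most $\log(8p)+1$, which proves (11).

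*Step 3: the variance after summation.* We bound
$$W=\sum_{u\in U_0}\omega_u\|S(g_u-\bar g_u)\|^2 .$$
By (1), a leaf contributes at most $dv_u$. For selection only leaves contribute, so $W\le dV$.

Now let $u$ be internal with $\omega_u>0$. The vector $g_u-\bar g_u$ is supported on visits that add a code from $L(u)$. At most $c$ of these per patient are unmasked. Since $\Pi_ug_u=0$,
$$\|S(g_u-\bar g_u)\|^2\le2dc\|g_u-\bar g_u\|^2+2x_u^2,\qquad x_u:=\|S\Pi_u\bar g_u\| .\tag{12}$$
Let $\phi_u$ and $\phi_u'$ be the distances of $\nabla y$ and $\nabla y-\bar g_u$ from $K_u$. As $K_u$ is symmetric and convex, $\bar g_u=k_u+e_u$ with $k_u\in2K_u$ and $\|e_u\|\le\phi_u+\phi'_u$. Each $g_w$ is a multiple of $a_w$, so the definition of $K_u$ gives
$$\begin{aligned}x_u^2&=\langle S\Pi_u\bar g_u,S\Pi_uk_u\rangle+\langle S\Pi_u\bar g_u,S\Pi_ue_u\rangle\\&\le2\kappa_0\sqrt\tau\sum_{w\in D(u)}\frac{q_w}{r_u}\|\Pi_ug_w\|+x_u\,d(\phi_u+\phi_u').\end{aligned}$$
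Applying $2ab\le a^2+b^2$ to both terms and rearranging,
$$x_u^2\le2\kappa_0\sum_{w\in D(u)}\frac{q_w}{r_u}\big(\tau+\|\Pi_ug_w\|^2\big)+2d^2(\phi_u^2+\phi_u'^2).$$
The terms of $G_u$ have disjoint supports and $\Pi_ug_u=0$. By (10),
$$\sum_{w\in D(u)}\frac{q_w}{r_u}\|\Pi_ug_w\|^2=\mathbb E\|\Pi_uG_u\|^2\le\mathbb E\|G_u-g_u\|^2=\|g_u-\bar g_u\|^2+\frac1{r_u}\sum_{w\in D(u)}v_w .$$
Consequently,
$$\omega_ux_u^2\le2\kappa_0\Big\{v_u+\pi_u\sum_{w\in D(u)}(q_w\tau+v_w)\Big\}+2d^2(q_u\phi_u^2+r_u\phi_u'^2).$$
Summing over $U_0$ and using (10)–(12), we obtain
$$W\le2dcV+4\kappa_0\{V+H(s\tau+V)\}+4d^2\Omega(q).$$
By (8), in all cases $W\lesssim\kappa s\tau+hd^2\|\eta\|^2$.

*Step 4: a good draw.* Consider three bad events.

- $|B|>2s$. This has probability at most $1/2$.
- Some node outside $U_0$ is reached. This has probability at most $1/8$.
- The part of (9) indexed by $U_0$ has squared norm above $8W$ after applying $S$. This has probability at most $1/8$.

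Each draw therefore satisfies $|B|\le2s$ and $\|S(g_B-g_q)\|^2\le8W$ with probability at least $1/4$. Algorithm 1 obtains such a draw except with probability $\delta/2$. The theorem follows from (8) and the triangle inequality. ∎

#### B.2.4 Proof of Theorem B.3

We use the following theorem of Bellare et al. (1993); see also Arora et al. (1997). For every constant $C'$, given subsets $E_j$ of a finite ground set and an integer $k$, it is NP-hard to distinguish between two cases:

- (yes) some $k$ of the subsets partition the ground set;
- (no) every cover of the ground set uses more than $C'k$ subsets.

Take $C'=60C$. Let $\nu$ bound the number of subsets, the number of elements and $k$. Set $d=\nu^K$, where $K\ge9/\epsilon_0$ is a sufficiently large integer constant. We assume throughout that $\nu$ is large.

To each instance we attach a design, an integer $s_0\le s$, a tolerance $\vartheta$, and a *target* for every patient. The values $s_0$ and $\vartheta$ depend only on $\nu$ and $k$. Every patient acquires all codes in the first $d/2$ visits. A model *solves* the instance if it has at most $20Cs_0$ terms and misses each target, at the last visit, by less than $\vartheta$. We establish three properties.

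**(a)** If some model solves the instance, there is a cover by at most $60Ck$ subsets.

**(b)** A yes-instance has a random *planted* model in $\mathcal M_{s_0}$ that meets all targets exactly. The resulting law of $y$ is within total variation distance $0.12$ of a law that can be sampled efficiently without knowing a cover.

**(c)** The number $\Theta=d\vartheta^2/2$ satisfies $\Theta\ge\psi s_0/(14400\nu^8)$.

*Step 1: the design for $\gamma<1$.* Let $m=2^\rho$ be the largest power of two with $4\nu m^2c\le d$ and $3\nu^2m\le s$. For large $K$ and $\nu$,
$$m\ge2,\qquad\rho+2\le\nu/2,\qquad m\ge\min\{s,\sqrt{d/c}\}/(6\nu^2).$$
Put
$$M=\nu m,\quad s_0=3kM,\quad\alpha=\frac1{5\nu\lceil\sqrt c\,\rceil},\quad b=mc\alpha,\quad\vartheta=\frac b{2\nu}.$$
Then $s_0\le3\nu^2m\le s$ and $\Theta\ge dm^2c/(800\nu^4)$. This gives (c).

Take an auxiliary forest of $m$ complete binary trees with levels $0,\ldots,\rho$. Call its $m^2$ vertices at level $\rho$ *terminals*. A *bundle* is a node of $T$ with exactly $c$ children, all leaves. The root of $T$ has the following children:

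- one *relay* bundle for each vertex of the forest;
- one node $u_j$ for each subset $E_j$. Its children are $M$ *anchor* bundles and one bundle $(j,v)$ for each terminal $v$.

A patient *runs through* a list of bundles in $c$ rounds. In each round the patient acquires one code from each bundle, in the listed order, one code per visit. There are four kinds of patients.

1. For each anchor, one patient runs through that anchor. The target is $b$.
2. One patient runs through the relays of level $0$, one after another. The target is $b$.
3. For each $l=1,\ldots,\rho$, one patient takes the vertices $v$ of level $l-1$ in turn, and runs through the list of the three relays of $v$ and its two children. The target is $0$.
4. For each element $e$, one patient first runs through one anchor of each $u_j$ with $e\in E_j$. Then, for each terminal $v$ in turn, the patient runs through the list consisting of relay $v$ followed by the bundles $(j,v)$ with $e\in E_j$. The target is $b\cdot\#\{j:e\in E_j\}$.

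No patient acquires more than $2\nu m^2c\le d/2$ codes. The remaining visits add nothing.

*Step 2: property (a).* Consider a model that solves the instance. It cannot select the root, whose feature ends at the same value for patients of kinds 1 and 3.

Call $j$ *open* if $u_j$ is not selected. If $j$ is open, the patients of kind 1 force a term in the subtree of each of its $M$ anchors. So at most $20Cs_0/M=60Ck$ indices are open. If $j$ is not open, no descendant of $u_j$ is selected, and the same patients force $|c\beta_{u_j}-b|<\vartheta$.

Let $Y_l$ be the total contribution to the model of the relays at level $l$, including any terms on their leaves, when all their codes are present. Patients of kinds 2 and 3 give
$$|Y_0-b|<\vartheta,\qquad|Y_{l-1}+Y_l|<\vartheta\quad(1\le l\le\rho).$$
If an element belonged to no open subset, its patient would give $|Y_\rho|<(\nu+1)\vartheta$. It would follow that $b<(\nu+\rho+2)\vartheta\le b$, a contradiction. So the open subsets form a cover.

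*Step 3: property (b).* Fix an exact cover. Choose independent uniform terminals $v_1,\ldots,v_m$, one in each binary tree. The planted model has these coefficients:

- $(-1)^l\alpha$ on the level-$l$ relay of the path to each $v_i$;
- $m\alpha$ on $u_j$, for $j$ outside the cover;
- $m\alpha$ on every anchor of $u_j$, and $-(-1)^\rho\alpha$ on every $(j,v_i)$, for $j$ in the cover.

These nodes form a pattern of size at most $m(\rho+1)+\nu+k(M+m)\le s_0$.

The mean responses of patients of kinds 1 and 2 depend on neither the cover nor the terminals. The same is true in the anchor phase of kind 4, where every code adds $m\alpha$. After that phase, each relevant $u_j$ is at its cap. Every later round of kind 4 then has total increment zero, because the cover is exact. Every round of kind 3 also has total increment zero, because the signs alternate. Hence all targets are met, and
$$\theta=\theta^\circ+\sum_{i=1}^m(\mu_{v_i}+\mu'_{v_i}).$$
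Here $\theta^\circ$ is known. The vector $\mu_v$ is supported on the runs of kind 3 along the path to $v$, and does not depend on the cover. The vector $\mu_v'$ is supported on the runs of kind 4 for terminal $v$. All nonzero entries of $\mu_v$ and $\mu'_v$ are $\pm\alpha$, and counting them gives
$$\|\mu_v\|^2\le2\rho c\alpha^2\le\tfrac1{25},\qquad\|\mu'_v\|^2\le\nu^2c\alpha^2\le\tfrac1{25}.$$

The simulated law is obtained by omitting the $\mu'_{v_i}$. Different binary trees affect disjoint coordinates, so both laws factor over the trees. Fix one tree and subtract $\theta^\circ$. For a standard Gaussian vector $w$, write
$$\Lambda_v=e^{\langle\mu_v,w\rangle-\|\mu_v\|^2/2},\qquad\Lambda'_v=e^{\langle\mu'_v,w\rangle-\|\mu'_v\|^2/2}.$$
Relative to the law of $w$, the planted and simulated densities are $m^{-1}\sum_v\Lambda_v\Lambda_v'$ and $\bar\Lambda=m^{-1}\sum_v\Lambda_v$. The sums are over the $m$ terminals of this tree.

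By disjointness of supports, the $\Lambda_v'$ are independent of each other and of all the $\Lambda_v$. They have mean one. The chi-squared divergence for this tree is therefore
$$\frac1{m^2}\sum_v\big(e^{\|\mu_v'\|^2}-1\big)\,\mathbb E\big[\Lambda_v^2/\bar\Lambda\big].$$
Let $\bar\mu$ be the average of the $\mu_v$. Jensen's inequality gives $\bar\Lambda\ge e^{\langle\bar\mu,w\rangle-1/50}$, so
$$\mathbb E[\Lambda_v^2/\bar\Lambda]\le e^{\|2\mu_v-\bar\mu\|^2/2+1/50}\le e^{1/5}.$$
The divergence is thus at most $(e^{1/25}-1)e^{1/5}/m<0.05/m$. Over all $m$ trees it is at most $e^{0.05}-1$. The total variation distance is at most half the square root of this number, which is less than $0.12$.

*Step 4: summation and selection.* Take $m=\lfloor d/(2\nu)\rfloor$ if $\gamma=1$, and $m=1$ for selection. Put
$$s_0=k,\qquad\alpha=\frac1{5\nu\lceil\sqrt m\,\rceil},\qquad b=m\alpha,\qquad\vartheta=\frac b{2\nu}.$$
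Then $\Theta/s_0\ge dm/(800\nu^5)$, which gives (c).

The root has a child $u_j$ for each subset and one further child $u_0$, each with $m$ leaves. The patient for element $e$ runs through $(u_j:e\in E_j)$ in $m$ rounds and has target $b$. One more patient acquires the leaves of $u_0$ and has target $0$.

A solving model cannot select the root. Otherwise the last patient would force every final value below $\nu\vartheta=b/2$ in absolute value. The indices $j$ whose subtrees contain a term must then form a cover, which proves (a).

For (b), put coefficient $\alpha$ on each $u_j$ of an exact cover, or on its single leaf in the case of selection. Simulate the mean of each element's patient as $\alpha$ times the number of completed rounds, and that of the last patient as zero. The planted and simulated means differ by $\alpha$ in at most $\nu^2m$ entries. Their distance is at most $1/5$, so the total variation distance is at most $1/10$.

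*Step 5: the reduction.* Suppose that an algorithm achieves (5). Fix $\nu$ and $k$, and let $\mathcal D$ be any distribution on the corresponding yes-instances. Draw $N=\lfloor s/s_0\rfloor$ instances independently from $\mathcal D$. Identify the roots of their trees, pool their patients, and plant a model independently in each copy. The combined mean lies in $\mathcal M_s$, and $s\le2Ns_0$.

Both $n$ and $p$ are polynomial in $\nu$, and $d^{\epsilon_0}\ge\nu^9$. By (c), the right side of (5) is at most $N\Theta/10$ for large $\nu$. When the algorithm succeeds, at most $N/10$ copies have loss at least $\Theta$, and at most $N/10$ copies receive more than $20Cs_0$ terms. Every other copy is solved, since each final record is observed at least $d/2$ times. A uniformly chosen copy is thus solved with probability at least $(2/3)(4/5)$.

Replace the data of that copy by simulated data, sampled to the required precision with total variation error at most $0.01$. By (b), it is still solved with probability greater than $1/3$. By averaging, we may fix its position, the other copies with their rounded data, and all random bits. This gives a circuit of size polynomial in $\nu$ that solves a set of instances of $\mathcal D$-probability at least $1/3$.

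Apply this repeatedly, with $\mathcal D$ uniform on the yes-instances not yet solved. There are $2^{O(\nu^2)}$ instances, so $O(\nu^2)$ circuits for each $k$ solve them all. Whether a model solves an instance can be checked in polynomial time. By (a), no model solves a no-instance. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎

#### B.2.5 Proof of Corollary B.4

*Upper bound.* Let $Z$ be the matrix with columns $z_u$, and let $Z_0$ and $y_0$ consist of the $n$ observed rows and outcomes. Extend $\beta^*$ by zeros, so that $\theta=Z\beta^*$. Every row of $Z$ has squared norm at most $\lambda_0=(h+1)cd$. Put
$$\lambda=8\lambda_0\log(p/\delta),\qquad\Gamma=Z^{\mathsf T}Z/d+\lambda I,\qquad\hat\Gamma=Z_0^{\mathsf T}Z_0+\lambda I .$$

We use the matrix Chernoff inequality (Tropp, 2012). A sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $r$ and with total mean $I$, has an eigenvalue below $1/2$ with probability at most $pe^{-1/(8r)}$. Apply this to $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$ with $r=\lambda_0/\lambda$, splitting the deterministic term into small equal pieces. With probability at least $1-\delta$,
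$$\hat\Gamma\succeq\Gamma/2\succeq Z^{\mathsf T}Z/(2d).$$

Condition on such index visits, and impute all outcomes by $\tilde y=Z\hat\Gamma^{-1}Z_0^{\mathsf T}y_0$. This Gaussian vector has covariance at most $\sigma^2Z\hat\Gamma^{-1}Z^{\mathsf T}\preceq2d\sigma^2I$. Its bias satisfies
$$\|\mathbb E\tilde y-\theta\|^2=\lambda^2\|Z\hat\Gamma^{-1}\beta^*\|^2\le2d\lambda\|\beta^*\|^2 .$$
Apply Theorem B.2 to $\tilde y$ with noise variance $2d\sigma^2$. The triangle inequality then gives the stated bound.

*Lower bound.* Take a pooled design from the proof of Theorem B.3, with $n$ patients. Its planted models have $\|\beta^*\|^2\le sd$. Make $Jd$ copies of each patient and draw their index visits. Except with probability $nde^{-J/3}$, no original visit is drawn more than $2J$ times.

One observation $y_{it}\sim N(\theta_{it},1)$ yields $2J$ independent $N(\theta_{it},2J)$ observations. They are $y_{it}+\sqrt{2J}(w_j-\bar w)$, where $w_1,\ldots,w_{2J}$ are independent standard normals with average $\bar w$. We can therefore simulate the index-visit data with $nJd$ patients and $\sigma^2=2J$.

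The hypothesized estimator would give, on the original design,
$$\|\hat f-\theta\|^2\le C\big(2d^{-\epsilon_0}\psi s+d^{C+1}s/J\big)\log^C(nJdp).$$
Take $J$ to be a sufficiently large power of $\nu$. The bound is then at most $N\Theta/10$, and it holds with probability at least $2/3$. This is all that Step 5 requires. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* 36.

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences* 54.

Bellare, M., Goldwasser, S., Lund, C. and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

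Candès, E. and Tao, T. (2007). The Dantzig selector. *Annals of Statistics* 35.

Chen, J., Aseltine, R. H., Wang, F. and Chen, K. (2022). Tree-guided rare feature selection and logic aggregation with electronic health records data. arXiv:2206.09107.

Corillon, M., Smeekes, S. and Wilms, I. (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics* 25.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17.

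Jalali, A., Javanmard, A. and Fazel, M. (2019). New computational and statistical aspects of regularized regression with application to rare feature selection and aggregation. arXiv:1904.05338.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24.

Pilanci, M., Wainwright, M. J. and El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Mathematical Programming* 151.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. *Journal of the American Statistical Association* 116.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
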